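\documentclass[12pt]{article}
\usepackage{amsmath, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\eff}{{\rm eff}}
\numberwithin{equation}{section}

\begin{document}

\title{On the Speed of Monotonic Algorithms for Computing Bayesian D-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider algorithms for Bayesian D-optimal design on $n$ points that start from the uniform design, use only the current weights and gradient, and are monotonic for every model and prior. We prove that the best of them needs $(1+o(1))\log n/\log\psi$ iterations, as $n\to\infty$, to guarantee efficiency $1/\rho$, where $(\psi-1)/\log\psi=\rho$. The gain over the basic multiplicative algorithm is a factor below two, which tends to two as $\rho\to1$. We also show that the time taken by the algorithm of Dette, Pepelyshev and Zhigljavsky (2008) to meet the usual stopping rule has no bound free of the prior, even for logistic regression on nine points.
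\end{abstract}

\section{Introduction}
The multiplicative algorithm of Silvey, Titterington and Torsney (1978) computes a D-optimal design by repeatedly rescaling each weight in proportion to the corresponding derivative of the criterion. Dette, Pepelyshev and Zhigljavsky (2008) lengthen its steps by shifting the derivatives. Yu (2010a) proves that the shifted algorithm is monotonic for Bayesian D-optimality, whatever the model and prior, by exhibiting it as a general minorization-maximization (MM) algorithm. He also argues informally that such overrelaxation gains no more than a factor of two. We ask how much can be gained by any algorithm that uses the same information and carries the same guarantee.

The factor two is familiar from local analyses of EM and MM algorithms (Lange 1995; Salakhutdinov and Roweis 2003; Yu 2010b). Global bounds are known for the unshifted algorithm. On $n$ design points it reaches efficiency $1/\rho$ within about $\log n/\log\rho$ iterations, both for local D-optimality and for mixture likelihoods; see Cohen, Cousins, Lee and Yang (2019), Zhao (2022), Chu and Li (2026) and their references. Aguirre and Ostrovskii (2026) prove a lower bound of order $1/t$ for the error of $t$-step first-order methods on the simplex, but it concerns entropy-smooth functions rather than design criteria.

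Our main result determines the worst-case number of iterations of the best monotonic rule, including the leading constant, at every efficiency level. The lower bound holds for every sequence of steps that do not decrease Yu's minorizing function. It is matched by a damped and normalized form of the majorization-equalization step of F\'evotte and Idier (2011); a related step for the Sinkhorn algorithm appears in Thibault, Chizat, Dossal and Papadakis (2017). What is new here is the global rate, whose constant improves on the bounds above, and its optimality. The proof rests on concavity of the reciprocals of the derivatives. To pass from an average to the last iterate we compare successive tail averages, an idea taken from Shamir and Zhang (2013).

Our second result concerns the stopping rule based on the equivalence theorem. In contrast to the efficiency bounds, it depends strongly on the prior, and we determine this dependence up to a factor $\log n$.

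Section~2 contains the statements. Sections~3 and~4 prove the lower and upper bounds for monotonic rules, and Section~5 treats the stopping rule.

\section{Theoretical Results and Illustration}
Let $A_1(\theta),\ldots,A_n(\theta)$ be the nonnegative definite $m\times m$ information matrices of $n$ design points, and let $\pi$ be a prior for $\theta$. Write $\Omega=\{w:\ \sum_i w_i=1,\ w_i>0\}$, $M(w,\theta)=\sum_i w_iA_i(\theta)$, and
$$\phi(w)=\int\log\det M(w,\theta)\,{\rm d}\pi(\theta),\qquad
d_i(w)=\int {\rm tr}\left(M^{-1}(w,\theta)A_i(\theta)\right){\rm d}\pi(\theta).$$
A {\it problem} is a choice of $A_1,\ldots,A_n$ and $\pi$ such that $\phi$ is finite on $\Omega$ and no $A_i$ vanishes almost surely. It is a {\it regression problem} if every $A_i(\theta)$ has rank at most one. We put $f=\phi/m$ and $r_i=d_i/m$, so that $r_i>0$ and $\sum_i w_ir_i(w)=1$ on $\Omega$. The efficiency of $w$ is
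$$\eff(w)=\exp\{f(w)-f(w^*)\},$$
where $w^*$ maximizes $\phi$ on the closure $\bar\Omega$. All sequences $w^{(t)}$ below start from the uniform design.

\medskip
\noindent{\bf Algorithm I} (Dette et al.\ 2008). For $t=0,1,\ldots$, choose a shift $\alpha^{(t)}$ and set
\begin{equation}
\label{alg1}
w_i^{(t+1)}=w_i^{(t)}\,\frac{d_i(w^{(t)})-\alpha^{(t)}}{m-\alpha^{(t)}},\qquad
0\le\alpha^{(t)}\le\frac12\min_j d_j(w^{(t)}).
\end{equation}
The case $\alpha^{(t)}\equiv0$ is the {\it basic algorithm}. One usually stops as soon as
\begin{equation}
\label{stop}
\max_i d_i(w^{(t)})\le m+\epsilon.
\end{equation}

Yu (2010a, Section~3) proves that
\begin{equation}
\label{minor}
f(v)-f(w)\ge\sum_{i=1}^n w_ir_i(w)\log\frac{v_i}{w_i},\qquad v,w\in\Omega.
\end{equation}
Call $w^{(t)}\in\Omega$ a {\it general MM sequence} if the right side of (\ref{minor}) is nonnegative for $w=w^{(t)}$, $v=w^{(t+1)}$ and every $t$. He shows that Algorithm~I generates such a sequence. When $m=1$, $\phi$ is a mixture log-likelihood, the basic algorithm is EM, and general MM sequences are GEM sequences.

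A {\it rule}, for given $m$ and $n$, is an update $w^{(t+1)}=R_t(w^{(t)},d(w^{(t)}))$, where the $R_t$ are arbitrary maps into $\Omega$. It is {\it monotonic} if $\phi(R_t(w,d(w)))\ge\phi(w)$ for every $t$, every $w\in\Omega$ and every problem. Methods that use line searches, second derivatives or earlier iterates are not rules in this sense.

For $r>0$ define $\psi(r)>0$ by
$$\frac{\psi(r)-1}{\log\psi(r)}=r,\qquad\psi(1)=1.$$
That is, $r$ is the logarithmic mean of $1$ and $\psi(r)$. The function $\psi$ is smooth and increasing, with $\psi(0+)=0$ and $\psi'(1)=2$.

\begin{theorem}
\label{thm1}
Let $\rho>1$, and let $k$ divide both $m$ and $n$. There is a problem, with a point-mass prior and matrices of rank $m/k$, on which every general MM sequence satisfies
\begin{equation}
\label{lower}
\eff(w^{(t)})\le\frac1\rho\exp\left\{(\rho-1)\frac{k\,\psi(\rho)^t}{n}\right\},\qquad t\ge0.
\end{equation}
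The sequence generated by any monotonic rule also satisfies (\ref{lower}).
\end{theorem}

The first assertion places no restriction on how the steps are found; they may be chosen with full knowledge of the problem. The following rule shows that the growth factor $\psi(\rho)$ is the correct one.

\medskip
\noindent{\bf Algorithm II.} Fix $\sigma\in(0,1)$ and let $u(r)=1-\sigma+\sigma\psi(r)$. For $t=0,1,\ldots$, set
\begin{equation}
\label{alg2}
w_i^{(t+1)}=\frac{w_i^{(t)}u(r_i(w^{(t)}))}{Z_t},\qquad Z_t=\sum_{j=1}^n w_j^{(t)}u(r_j(w^{(t)})).
\end{equation}

\begin{theorem}
\label{thm2}
Algorithm II is monotonic. Given $\delta>0$ and $\rho_0>1$, there is an $n_0=n_0(\sigma,\delta,\rho_0)$ with the following property. For every problem with $n\ge n_0$, every $\rho\in(1,\rho_0]$ and every
\begin{equation}
\label{time}
t\ge\frac{(1+\delta)\log n}{\sigma\log\psi(\rho)},
\end{equation}
we have $\eff(w^{(t)})\ge1/\rho$. Moreover, the average $\bar w$ of $w^{(0)},\ldots,w^{(t-1)}$ satisfies $\max_i d_i(\bar w)\le m\rho$.
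\end{theorem}

Define the {\it iteration count} of an algorithm, for given $m$, $n$ and $\rho$, as the least $t$ such that $\eff(w^{(t)})\ge1/\rho$ on every problem.

\begin{corollary}
\label{cor1}
Fix $\rho_0>1$. The following hold as $n\to\infty$, uniformly in $m$ and $\rho\in(1,\rho_0]$.
\begin{itemize}
\item[(a)] The smallest iteration count of a monotonic rule is $(1+o(1))\log n/\log\psi(\rho)$.
\item[(b)] The iteration count of the basic algorithm is $(1+o(1))\log n/\log\rho$. That of Algorithm~I is at least $(1-o(1))\log n/\log\rho$, however the shifts are chosen.
\end{itemize}
Part (a) also holds if only regression problems are admitted throughout, provided that $m$ is fixed and divides $n$.
\end{corollary}

Thus the best possible gain over Algorithm~I is $\log\psi(\rho)/\log\rho$. This lies strictly between one and two, and it tends to two as $\rho\to1$. Table~1 gives some values.

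\begin{table}[ht]
\caption{Limiting iteration counts, divided by $\log n$.}
\begin{center}
\begin{tabular}{l|rrr}
\hline
efficiency $1/\rho$ & 0.5 & 0.9 & 0.99\\
\hline
basic algorithm & 1.44 & 9.49 & 99.50\\
best monotonic rule & 0.80 & 4.83 & 49.83\\
ratio & 1.813 & 1.966 & 1.997\\
\hline
\end{tabular}
\end{center}
\end{table}

We turn to the stopping rule. Its cost is controlled by the smallest prior probability. Define
$$\kappa(x)=\frac12\log(2x-1)-1+\frac1x,\qquad x\ge1,$$
which is strictly increasing with $\kappa(1)=0$.

\begin{theorem}
\label{thm3}
Let $\epsilon>0$, and assume that $\pi$ is discrete with all masses at least $p$. For Algorithm~I, the number of $t$ at which (\ref{stop}) fails is at most
$$\frac{m\log n}{p\,\kappa(1+\epsilon/m)}.$$
\end{theorem}

For local D-optimality $p=1$, and the bound depends only on $m$, $n$ and $\epsilon$. To show that the factor $1/p$ is needed, we use the logistic model of Yu (2010a):
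\begin{equation}
\label{logit}
A_i(\theta)=\nu_i\,x_ix_i^\top,\qquad
\nu_i=\frac{\exp(x_i^\top\theta)}{\{1+\exp(x_i^\top\theta)\}^2},
\end{equation}
where $x_i=(1,\zeta_i)^\top$ and $\zeta_1<\cdots<\zeta_n$ are equally spaced.

\begin{theorem}
\label{thm4}
Consider Algorithm~I for model (\ref{logit}), with $\epsilon\le1/3$.
\begin{itemize}
\item[(a)] For every $n\ge9$ and every $N$, there is a three-point prior such that (\ref{stop}) fails for all $t\le N$, however the shifts are chosen.
\item[(b)] There is an absolute constant $c>0$ with the following property. For every $n\ge14$ there is a prior on fewer than $n$ points, with smallest mass $p\le e^{-cn}$, such that (\ref{stop}) fails for all $t\le c/p$, however the shifts are chosen.
\end{itemize}
\end{theorem}

For fixed $\epsilon$, part (b) matches Theorem~\ref{thm3} up to a factor of order $\log n=O(\log\log(1/p))$. Part (a) applies to the 30-point grid of Yu's numerical example. Changing only the prior there makes the stopping times arbitrarily large. Yet for every prior, the average of the first 23 iterates of the basic algorithm satisfies (\ref{stop}) with $\epsilon=1/3$ (see Remark~2). The priors in Theorem~\ref{thm4} are supported on very steep slopes, and we do not suggest that they are typical.

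\section{The Lower Bound}
We first collect the properties of $\psi$.

\begin{lemma}
\label{lem1}
For $r>0$ we have
\begin{itemize}
\item[(a)] $2r-1\le\psi(r)\le r^2$, with equality only at $r=1$;
\item[(b)] $\psi(r^s)\le\psi(r)^s$ for $s\ge1$;
\item[(c)] $\log\psi(r)\ge\log r+1-1/r$.
\end{itemize}
Moreover, $y\mapsto\log\psi(1/y)$ is decreasing and convex on $(0,\infty)$.
\end{lemma}

\begin{proof}
With $x=\log\psi(r)$ we have $r=\int_0^1e^{xz}\,{\rm d}z$. Convexity of the integrand gives $e^{x/2}\le r\le(1+e^x)/2$, strictly if $x\ne0$, which is (a). Jensen's inequality gives $r^s\le\int_0^1e^{sxz}\,{\rm d}z$, which is (b). The Kullback--Leibler divergence of the density $e^{xz}/r$ from the uniform density on $[0,1]$ equals $x+1/r-1-\log r$, and (c) says that this is nonnegative. Finally, $\log\psi(1/y)$ is the inverse of the decreasing function
$$y=\frac{x}{e^x-1}=\frac x2\coth\frac x2-\frac x2,$$
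which is convex because $(z\coth z)''=2(z\coth z-1)/\sinh^2z\ge0$. The inverse of a decreasing convex function is decreasing and convex.
\end{proof}

Lemma~\ref{lem2} says that (\ref{minor}) cannot be improved if only $w$ and $d(w)$ are known. The construction is that of systematic sampling (Madow 1949).

\begin{lemma}
\label{lem2}
A monotonic rule generates a general MM sequence on every problem. The same holds if only regression problems are admitted throughout.
\end{lemma}

\begin{proof}
Fix a problem and $w\in\Omega$, and write $d_i=d_i(w)$. Partition $[0,m)$ into half-open intervals $I_1,\ldots,I_n$ of lengths $w_id_i$. Define a second problem by letting $\theta_1$ be uniform on $[0,1)$, and letting $\tilde A_i(\theta)$ be the diagonal matrix whose $j$th entry is the indicator of $\theta_1+j-1\in I_i$. Its criterion is
$$\tilde\phi(v)=\sum_{i=1}^n w_id_i\log v_i,$$
whose gradient at $w$ is again $d$. The rule therefore moves from $w$ to the same point $v$ in both problems, and $\tilde\phi(v)\ge\tilde\phi(w)$ is the required inequality. If the first problem is a regression problem, then $w_id_i\le1$, so each $\tilde A_i(\theta)$ has at most one nonzero entry.
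\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $P_1,\ldots,P_k$ be diagonal projections of rank $m/k$ that sum to the identity. Divide the design points into $k$ groups of equal size. For $i$ in group $j$ put $A_i=c_iP_j$, where $c_i=\rho$ for the first point of the group and $c_i=1$ for the others.

Let $W_j$ be the total weight of group $j$, let $\omega_i=w_i/W_j$ be the relative weights within it, and let $s_j$ be the relative weight of its first point. Define
$$D_j=1+(\rho-1)s_j,\qquad U=\sum_{j=1}^k\log D_j,\qquad B=-\sum_{j=1}^k\log(kW_j).$$
Since $\sum_jW_j=1$, we have $B\ge0$. Since $M=\sum_jW_jD_jP_j$, we have
\begin{equation}
\label{effU}
\log\eff(w)=(U-B)/k-\log\rho,
\end{equation}
and $w_ir_i(w)=c_i\omega_i/(kD_j)$ for $i$ in group $j$. Let primes denote values at the next iterate. The general MM condition reads
\begin{equation}
\label{mmgroup}
0\le B-B'+\sum_{j=1}^k\frac{E_j}{D_j},\qquad
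E_j=\sum_{i\ {\rm in\ group}\ j}c_i\omega_i\log\frac{\omega_i'}{\omega_i}.
\end{equation}

Write $\psi=\psi(\rho)$, so that $\rho\log\psi=\psi-1$ and $\psi>\rho$. Apply $\log x\le\log\psi+x/\psi-1$ to the first point of the group, and $\log x\le x-1$ to the others. This gives
$$E_j\le(\psi-1-\rho)s_j+\frac\rho\psi s_j'+s_j-s_j'
=\left(1-\frac\rho\psi\right)(\psi s_j-s_j').$$
Furthermore,
$$\frac{(\rho-1)(\psi s_j-s_j')}{D_j}
=(\psi-1)\frac{D_j-1}{D_j}-\frac{D_j'-D_j}{D_j}
\le\psi\log D_j-\log D_j'.$$
With $b=(\rho-1)/(1-\rho/\psi)>0$, inequality (\ref{mmgroup}) now yields
$$U'+bB'\le\psi U+bB\le\psi(U+bB).$$
At the uniform design $B=0$ and $U/k\le(\rho-1)k/n$. Hence $U/k\le(\rho-1)k\psi^t/n$ at time $t$, and (\ref{lower}) follows from (\ref{effU}). Lemma~\ref{lem2} gives the assertion about rules.
\end{proof}

{\bf Remark 1.} The slow problem has a point-mass prior, but for fixed $m$ it is essential that the rule be monotonic for other priors too. The vertex direction method uses only $w$ and $d(w)$, and it is monotonic for regression problems with a point-mass prior. For fixed $m$ and $\rho$ it solves those in $O(\log\log n)$ iterations (Khachiyan 1996).

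\section{Speed of Algorithm II}
This section proves Theorem~\ref{thm2} and Corollary~\ref{cor1}. We use two standard facts. By the equivalence theorem (Whittle 1973), $r_i(w^*)\le1$, with equality if $w_i^*>0$. By the arithmetic-geometric mean inequality and Jensen's inequality,
\begin{equation}
\label{tangent}
f(v)-f(w)\le\log\sum_{i=1}^n v_ir_i(w),\qquad v\in\bar\Omega,\ w\in\Omega.
\end{equation}

\begin{lemma}
\label{lem3}
Let $w\in\Omega$. Let $\mu$ be the distribution of a uniformly chosen eigenvalue of $M(w^*,\theta)M^{-1}(w,\theta)$ when $\theta\sim\pi$. Then
$$\int\log x\,{\rm d}\mu=f(w^*)-f(w),\qquad\int x^{-1}\,{\rm d}\mu\le1,$$
and $\sum_iw_i^*h(r_i(w))\ge\int h\,{\rm d}\mu$ for every concave function $h$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
The first identity is immediate, and the second integral equals $\sum_iw_ir_i(w^*)\le1$. Write $M_*=M(w^*,\theta)$. Let $\lambda_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $M_*^{1/2}M^{-1}(w,\theta)M_*^{1/2}$. Let $\mu_i$ be the $\pi$-average of the measure that puts mass
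$$e_j^\top M_*^{-1/2}A_i(\theta)M_*^{-1/2}e_j/m$$
at $\lambda_j$, $j=1,\ldots,m$. Then $\mu_i$ has total mass $r_i(w^*)$ and first moment $r_i(w)$, and $\sum_iw_i^*\mu_i=\mu$. If $w_i^*>0$, then $\mu_i$ is a probability measure, so $h(r_i(w))\ge\int h\,{\rm d}\mu_i$. Multiply by $w_i^*$ and sum.
\end{proof}

\begin{lemma}
\label{lem4}
Let $\bar w$ be the average of $w^1,\ldots,w^k\in\Omega$. Then $r_i(\bar w)$ is at most the harmonic mean of $r_i(w^1),\ldots,r_i(w^k)$, and
$$u(r_i(\bar w))^k\le\prod_{j=1}^k u(r_i(w^j)).$$
\end{lemma}

\begin{proof}
On the positive orthant $r_i$ is convex and homogeneous of degree $-1$. Put $y_j=1/r_i(w^j)$ and $\bar y=\sum_jy_j/k$. Then $r_i(w^j/y_j)=1$, and $\bar w/\bar y$ is a convex combination of the points $w^j/y_j$. Hence $r_i(\bar w)\le1/\bar y$. The function $\log(1-\sigma+\sigma e^x)$ is increasing and convex in $x$, so $\log u(1/y)$ is decreasing and convex in $y$ by Lemma~\ref{lem1}. Jensen's inequality completes the proof.
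\end{proof}

Lemma~\ref{lem5} bounds the size of a step of Algorithm~II by the gain that it produces. Define
$$\Delta_t=f(w^{(t+1)})-f(w^{(t)}),\qquad H_t=\sum_{i=1}^n\frac{w_i^{(t)}}{u(r_i(w^{(t)}))},$$
and
$$g_1(r)=u(r)-1-2\sigma(r-1),\quad g_2(r)=\frac{(u(r)-1)^2}{u(r)},\quad g_3(r)=\min\{(r-1)^2,|r-1|\}.$$
Note that $g_1\ge0$ by Lemma~\ref{lem1}(a).

\begin{lemma}
\label{lem5}
We have $\Delta_t\ge0$. There is a constant $C$, depending only on $\sigma$, such that
$$\sum_{i=1}^n w_i^{(t)}g_l(r_i(w^{(t)}))\le C\Delta_t,\qquad l=1,2,3,$$
and both $Z_t$ and $H_t$ are at most $1+C\Delta_t$.
\end{lemma}

\begin{proof}
By (\ref{minor}) and $\log Z_t\le Z_t-1$, we have $\Delta_t\ge\sum_iw_i^{(t)}g(r_i(w^{(t)}))$, where
$$g(r)=r\log u(r)-u(r)+1=r\left\{\log(1-\sigma+\sigma\psi(r))-\sigma\log\psi(r)\right\}.$$
Strict concavity of the logarithm gives $g(r)>0$ for $r\ne1$. Also $g(0+)=\sigma$, and
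$$g(r)\sim2\sigma(1-\sigma)(r-1)^2\quad(r\to1),\qquad g(r)\sim(1-\sigma)\psi(r)\quad(r\to\infty).$$
Each $g_l$ is continuous, bounded near zero, $O((r-1)^2)$ near one, and $O(\psi(r))$ at infinity. Hence $g_l\le Cg$ for some $C$. The sums for $l=1$ and $l=2$ equal $Z_t-1\ge0$ and $Z_t+H_t-2$ respectively, which gives the last claim.
\end{proof}

From now on, implied constants and $o(\cdot)$ terms depend only on $\sigma$, $\delta$ and $\rho_0$. Write
$$G_t=f(w^*)-f(w^{(t)}),\qquad\xi_t=\log(1+C\Delta_t),\qquad\Xi=\sum_{t\ge0}\xi_t.$$

\begin{lemma}
\label{lem6}
We have $\sum_{t\ge s}\xi_t=O(s^{-1}\log n)$ for $s\ge1$, and $\Xi=o(\log n)$.
\end{lemma}

\begin{proof}
Since $w^*\le nw^{(0)}$ coordinatewise, $\sum_t\Delta_t\le G_0\le\log n$. We have $\log u\ge\sigma\log\psi$. Thus Lemma~\ref{lem1}(c), and Lemma~\ref{lem3} with $h(x)=\log x+1-1/x$, give
$$\sum_{i=1}^n w_i^*\log\frac{w_i^{(t+1)}}{w_i^{(t)}}\ge\sigma G_t-\log Z_t\ge\sigma G_t-C\Delta_t.$$
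The left side, summed over $t<s$, is at most $\log n$. As $G_t$ is nonincreasing, $\sigma sG_s\le(1+C)\log n$. The first claim follows from $\sum_{t\ge s}\xi_t\le CG_s$. For the second, take $s=\lceil\sqrt{\log n}\,\rceil$ in
$$\Xi\le s\log(1+C\log n)+O(s^{-1}\log n).\qedhere$$
\end{proof}

These lemmas suffice to handle averages. An average can, however, be better than each of its terms, so monotonicity does not transfer the bound to the last iterate. Lemma~\ref{lem7} controls the difference.

\begin{lemma}
\label{lem7}
Let $T\ge\max\{2,\ \log n/(2\log\psi(\rho_0))\}$, and let $\bar w$ be the average of $w^{(0)},\ldots,w^{(T-1)}$. Then, for a constant $C'$ depending only on $\sigma$ and $\rho_0$,
$$f(\bar w)-f(w^{(T-1)})\le C'\sum_{t<T}\frac{\xi_t}{T-t}.$$
\end{lemma}

\begin{proof}
Let $v^k$ be the average of $w^{(T-k)},\ldots,w^{(T-1)}$, so that $v^1=w^{(T-1)}$ and $v^T=\bar w$. Fix $1\le k<T$, and put $s=T-k-1$ and $S_k=\sum_{t=s}^{T-1}\xi_t$. Since $v^{k+1}=(kv^k+w^{(s)})/(k+1)$, inequality (\ref{tangent}) gives
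\begin{equation}
\label{Jk}
f(v^{k+1})-f(v^k)\le\frac{J_k}{k+1},\qquad J_k=\sum_{i=1}^n w_i^{(s)}\left(r_i(v^k)-1\right).
\end{equation}

Suppose $k\ge2$. By $g_1\ge0$, Lemma~\ref{lem4} and (\ref{alg2}),
$$1+2\sigma J_k\le\sum_iw_i^{(s)}u(r_i(v^k))
\le\left(\prod_{t=s+1}^{T-1}Z_t\right)^{1/k}\sum_iw_i^{(s)}\left(\frac{w_i^{(T)}}{w_i^{(s+1)}}\right)^{1/k}.$$
By Jensen's inequality and the Cauchy--Schwarz inequality, the last sum is at most
$$\left\{\sum_iw_i^{(s)}\left(\frac{w_i^{(T)}}{w_i^{(s+1)}}\right)^{1/2}\right\}^{2/k}
\le\left\{\sum_i\frac{(w_i^{(s)})^2}{w_i^{(s+1)}}\right\}^{1/k}=(Z_sH_s)^{1/k}.$$
Lemma~\ref{lem5} now gives $2\sigma J_k\le\exp(2S_k/k)-1$.

Suppose $k=1$. Write $u_i=u(r_i(w^{(s)}))$ and $r_i'=r_i(w^{(s+1)})$. Because $w_i^{(s)}u_i=Z_sw_i^{(s+1)}$, we have $\sum_iw_i^{(s)}u_i(r_i'-1)=0$, and so $J_1=\sum_iw_i^{(s)}(1-u_i)(r_i'-1)$. Moreover,
$$(1-u_i)(r_i'-1)\le\frac{(u_i-1)^2}{u_i}+\frac{u_i}{1-\sigma}\,g_3(r_i').$$
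This follows from the arithmetic-geometric mean inequality if $r_i'\le2$, and from $u_i\ge1-\sigma$ if $r_i'>2$. By Lemma~\ref{lem5},
$$(1-\sigma)J_1\le C\Delta_s+(1+C\Delta_s)C\Delta_{s+1}=\exp(S_1)-1.$$

In both cases $S_k/k=O(T^{-1}\log n)=O(1)$. Indeed, if $s\ge T/2$ this is the first claim of Lemma~\ref{lem6}; otherwise $k>T/4$ and $S_k\le C\log n$. Hence $J_k$ is at most a constant times $S_k/k$. It remains to sum (\ref{Jk}) over $k$, noting that
$$\sum_{k=1}^{T-1}\frac{S_k}{k(k+1)}\le\sum_{t<T}\frac{\xi_t}{\max\{1,T-t-1\}}\le2\sum_{t<T}\frac{\xi_t}{T-t}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The proof of Lemma~\ref{lem5} applies at any point of $\Omega$, so the rule is monotonic. Let $N$ be the least integer satisfying (\ref{time}), and let $L=\lfloor\sqrt N\rfloor$. Then $N\ge\log n/\log\psi(\rho_0)\to\infty$.

Let $\bar w^{(T)}$ be the average of $w^{(0)},\ldots,w^{(T-1)}$, and put $\bar r=\max_ir_i(\bar w^{(T)})$. Lemma~\ref{lem4} and $w_i^{(T)}/w_i^{(0)}\le n$ give
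$$\sigma\log\psi(\bar r)\le\log u(\bar r)\le(\log n+\Xi)/T.$$
By Lemma~\ref{lem6}, for large $n$ and all $T>N-L$, this implies $\psi(\bar r)^{1+\delta/2}\le\psi(\rho)$. By Lemma~\ref{lem1}(b) and (\ref{tangent}),
\begin{equation}
\label{avg}
f(w^*)-f(\bar w^{(T)})\le\log\bar r\le\frac{\log\rho}{1+\delta/2}.
\end{equation}
In particular, the assertion about averages holds.

Next we average the sum in Lemma~\ref{lem7} over $T=N-L+1,\ldots,N$. Treating $t<N/2$ and $t\ge N/2$ separately, we get for $N\ge16$
$$\frac1L\sum_{T=N-L+1}^N\ \sum_{t<T}\frac{\xi_t}{T-t}
\le\frac{4\Xi}N+\frac{1+\log L}{L}\sum_{t\ge N/2}\xi_t=o\left(\frac{\log n}N\right).$$
Since $N^{-1}\log n\le\log\psi(\rho)\le2\log\rho$, one of these $T$ satisfies
$$f(\bar w^{(T)})-f(w^{(T-1)})\le o(1)\log\rho.$$
Together with (\ref{avg}), this gives $G_{T-1}\le\log\rho$ for large $n$. By monotonicity, $G_t\le\log\rho$ for all $t\ge N$.
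\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
(a) The upper bound is Theorem~\ref{thm2} with $\sigma$ near one and $\delta$ near zero. For the lower bound, apply Theorem~\ref{thm1} with $k=1$ and with $\rho^{1+\delta}$ in place of $\rho$. If $\eff(w^{(t)})\ge1/\rho$, then by Lemma~\ref{lem1}(b)
$$\psi(\rho)^{(1+\delta)t}\ge\frac nk\cdot\frac{\delta\log\rho}{\rho^{1+\delta}-1}.$$
The last fraction is bounded away from zero on $(1,\rho_0]$. Take logarithms, let $n\to\infty$, and then let $\delta\to0$. For regression problems take $k=m$ and use the second assertion of Lemma~\ref{lem2}.

(b) For the basic algorithm, Lemma~\ref{lem3} with $h=\log$ gives $G_t\le\sum_iw_i^*\log(w_i^{(t+1)}/w_i^{(t)})$. Summation and monotonicity yield the familiar bound $tG_t\le\log n$.

For the lower bound let $A_1=\rho I$, $A_n=\eta I$, and $A_i=I$ otherwise. Fix $t\ge1$ and let $\eta\to0$. The shifts permitted by (\ref{alg1}) in the first $t$ steps tend to zero, so $w_1^{(t)}\to\rho^t/(\rho^t+n-2)$. Also $\eff(w)\le\{1+(\rho-1)w_1\}/\rho$. For small $\eta$, therefore, (\ref{lower}) holds at time $t$ with $\rho^t/(n-2)$ in place of $k\psi(\rho)^t/n$. Conclude as in (a).
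\end{proof}

{\bf Remark 2.} For the basic algorithm, the first assertion of Lemma~\ref{lem4} gives $\max_id_i(\bar w^{(T)})\le mn^{1/T}$, which is the Bayesian form of the bound of Cohen et al.\ (2019). The figure of 23 iterates in Section~2 comes from $30^{1/23}<7/6$.

\section{Stopping Time of Algorithm I}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put $\kappa(x)=0$ for $x<1$, and let $h(x)=1-1/x+\kappa(x)$. This function is concave, since $h'(x)$ equals $1/x^2$ for $x\le1$ and $1/(2x-1)$ for $x\ge1$.

A step of Algorithm~I multiplies $w_i$ by $1+\gamma(r_i-1)$, where $\gamma=m/(m-\alpha^{(t)})\in[1,2]$ and $r_i\ge2(\gamma-1)/\gamma\ge\gamma-1$. We claim that
$$\log\{1+\gamma(r-1)\}\ge\gamma h(r),\qquad r>0,\ r\ge\gamma-1.$$
For $r\ge1$ this follows from concavity of the logarithm and $\gamma\le2$. For $r\le1$ it follows by comparing derivatives, because the two sides agree at $r=1$ and $r^2\le1+\gamma(r-1)$ on $[\gamma-1,1]$. Lemma~\ref{lem3}, applied at $w^{(t)}$, now gives
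\begin{equation}
\label{kl}
\sum_{i=1}^n w_i^*\log\frac{w_i^{(t+1)}}{w_i^{(t)}}\ge\int\kappa\,{\rm d}\mu\ge0.
\end{equation}

Let $\rho=1+\epsilon/m$. If no eigenvalue in Lemma~\ref{lem3} exceeds $\rho$, then $r_i(w^{(t)})\le\rho r_i(w^*)\le\rho$ for all $i$, and (\ref{stop}) holds. So whenever (\ref{stop}) fails, $\mu((\rho,\infty))\ge p/m$, and the integral in (\ref{kl}) is at least $p\kappa(\rho)/m$. The partial sums over $t$ of the left side of (\ref{kl}) never exceed $\log n$.
\end{proof}

For Theorem~\ref{thm4} we let the slopes tend to infinity. Define an {\it atom} by an interior index $l$ (its center), a ratio $q>0$ and a positive mass. Given finitely many atoms of total mass one, let $\phi_\infty(w)$ be the mass-weighted sum of the functions
$$\log w_l+\log(w_{l-1}+qw_{l+1}).$$
Put $r_i=\frac12\partial\phi_\infty/\partial w_i$, and call $w_i\mapsto w_ir_i$ the {\it limiting iteration}. In it, each atom gives half of its mass to $l$, and divides the other half between $l-1$ and $l+1$ in the proportion $w_{l-1}:qw_{l+1}$.

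\begin{lemma}
\label{lem8}
Suppose that some $w_i$ does not appear in $\phi_\infty$, and that the limiting iteration has $\max_ir_i\ge6/5$ at all times $t\le N$. Then model (\ref{logit}) has a prior, with the same masses as the atoms, for which Algorithm~I has $\max_id_i(w^{(t)})>7/3$ for all $t\le N$, however the shifts are chosen.
\end{lemma}

\begin{proof}
A linear reparameterization leaves $d_i$ unchanged, so we may take $\zeta_i=i$. To an atom assign the $\theta$ for which $x_i^\top\theta=b(i-l)-\frac12\log q$. As $b\to\infty$, $\nu_l$ is constant, $\nu_{l\pm1}\sim q^{\pm1/2}e^{-b}$, and all other $\nu_i$ are $O(e^{-2b})$. Hence the polynomial
$$\frac{\det M(w,\theta)}{\nu_l\nu_{l-1}}=\sum_{i<j}\frac{\nu_i\nu_j}{\nu_l\nu_{l-1}}(i-j)^2w_iw_j$$
converges coefficientwise to $w_l(w_{l-1}+qw_{l+1})$. So $d_i\to\partial\phi_\infty/\partial w_i$, locally uniformly on the subset of $\bar\Omega$ where the weights that appear in $\phi_\infty$ are positive. The limiting iteration stays in this subset. The derivative for the missing weight tends to zero, and hence so do the permitted shifts. By induction on $t\le N$, both $w^{(t)}$ and $d(w^{(t)})$ converge to their values in the limiting iteration, uniformly over the shifts. Since $12/5>7/3$, any large $b$ will do.
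\end{proof}

A {\it block} consists of five consecutive design points and two atoms. The atoms are centered at the second and fourth points, and have ratios $q_1,q_2$ and masses $\pi_0,\tau\pi_0$. Disjoint blocks evolve independently in the limiting iteration. Let $a_t$, $s_t$ and $z_t/q_2$ be the weights of the first, third and fifth points, divided by $\pi_0/2$. Then $a_0=s_0=z_0/q_2$, and
\begin{equation}
\label{block}
a_{t+1}=\frac{a_t}{a_t+q_1s_t},\qquad
s_{t+1}=1-a_{t+1}+\frac{\tau s_t}{s_t+z_t},\qquad
z_{t+1}=F_tz_t,
\end{equation}
where $F_t=q_2\tau/(s_t+z_t)$ is the value of $r_i$ at the fifth point. We arrange that this point first loses almost all of its weight, and then violates (\ref{stop}) throughout a long recovery.

\begin{lemma}
\label{lem9}
(a) Let $q_1=\eta$, $q_2=4$ and $\tau=\eta^2$. Given $N$, we have $F_t\ge3/2$ for $2\le t\le N$ if $\eta$ is small enough.

(b) Let $T\ge1$, $q_1=2^{-1/T}$, $\tau=1/\lceil2^{17}T\rceil$ and $q_2=2^{-8}/\tau$. Then $F_t\ge3/2$ for $10T\le t\le12T$.
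\end{lemma}

\begin{proof}
(a) As $\eta\to0$, (\ref{block}) gives $a_t\to1$ for each $t\ge1$, and successively
$$s_1\sim\eta,\quad z_1=O(\eta^2);\qquad s_2\sim2\eta^2,\quad z_2=O(\eta^3);\qquad s_t\sim\eta^2,\quad z_t=O(\eta^3)$$
for each fixed $t\ge3$. Thus $F_2\to2$, and $F_t\to4$ for $t\ge3$.

(b) For $t\ge1$ put $y_t=a_t/(1-a_t)$. Then $y_1=1/q_1$, and
$$y_{t+1}=\frac{y_t}{q_1(1+y_t)s_t},\qquad 1\le(1+y_t)s_t\le1+\tau(1+y_t).$$
Hence $y_t\le2^{t/T}$. For $t\le12T$ it follows that
$$y_t\ge2^{t/T}\exp\{-12T\tau(1+2^{12})\}\ge2^{t/T-1}.$$
Next, $z_1\le2^{-8}$ and $F_t\le2^{-8}(1+y_t)\le2^{t/T-7}$. Therefore
$$z_t\le2^{-8}\,2^{(t-1)\{t/(2T)-7\}}\le2^{-7-t},\qquad1\le t\le12T.$$
For $10T\le t\le12T$ we obtain $z_t\le2^{-17}$ and $s_t\le2^{-9}+2^{-17}$. Thus $F_t\ge2/(1+2^{-7})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
(a) Place the block of Lemma~\ref{lem9}(a) on points $1,\ldots,5$. Add an atom with center $7$ and ratio $3$, and leave point $9$ unused. The three masses are taken proportional to $\eta^{-2}$, $1$ and $1$. The block gives $\max_ir_i\ge3/2$ for $2\le t\le N$. At $t=1$ we have $w_8=3w_6$ and $r_8=6/5$. At $t=0$ the value of $r_i$ at a center is $n/2$ times the mass of its atom. There are at most $2n/5$ atoms, so one of these values is at least $5/4$. Lemma~\ref{lem8} now applies.

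(b) Use the same three atoms with $N=10$, fixing $\eta$ so that $1/\eta$ is an integer. Let $J=\lfloor(n-14)/5\rfloor$. On the points beyond the ninth, place disjoint blocks as in Lemma~\ref{lem9}(b), with $T=T_j=(6/5)^j$ for $j=0,\ldots,J$. Give mass $p$ to the atom centered at $7$ and to the lighter atom of each block. The masses sum to one when
$$\frac1p=2+\eta^{-2}+\sum_{j=0}^J\left(1+\lceil2^{17}T_j\rceil\right),$$
which lies between $2^{17}T_J$ and a constant multiple of $T_J$. There are again at most $2n/5$ atoms, so the argument in (a) covers $t\le10$. The intervals $[10T_j,12T_j]$ cover $[10,12T_J]$. By Lemma~\ref{lem8}, (\ref{stop}) fails for all $t\le12T_J$. For a suitable absolute constant $c>0$, we have both $12T_J\ge c/p$ and $p\le e^{-cn}$.
\end{proof}

{\bf Remark 3.} All masses in part (b) are multiples of $p$. An atom may be split into several with the same center and ratio but different large slopes. The prior can therefore be taken uniform on $K=1/p$ points, and Algorithm~I then runs for at least $cK$ iterations on a grid of only $O(\log K)$ points.

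\end{document}
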